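# Almost Global Convergence of Hierarchical Local Feature Extraction Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study on-line Principal Component Analysis (PCA) algorithms which combine Oja's rule with hierarchical anti-hebbian decorrelation. Our class contains the Rubner–Tavan algorithm and the hierarchical Földiák algorithms with at least two output cycles, in the form analyzed by Hornik and Kuan. If the input covariance matrix has distinct positive eigenvalues, we prove that the associated ordinary differential equation (ODE) converges to the ordered principal components from almost every initial point.

Next, let the inputs be bounded, centered and independent, and let the initial weights have a density. Under the usual conditions on the learning rates, almost every bounded run of the algorithm converges to the principal components. This removes the recurrence hypothesis from the convergence theorem of Hornik and Kuan. For the hierarchical Földiák network with settled outputs, bounded initial weights and learning rates $c/(n+n_0)$, $n_0$ large, we remove the boundedness hypothesis as well. An example shows that bounded inputs and small learning rates alone do not keep the weights bounded.

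## 1 Introduction

Suppose that a linear network has to represent a $d$-dimensional signal by $p<d$ numbers. Its mean squared reconstruction error is smallest if it projects the signal onto the leading $p$ eigenvectors of the input covariance matrix, that is, if it performs Principal Component Analysis (PCA). It is natural to ask whether these eigenvectors can be learned on-line by *local* rules, in which each weight is changed using only the activities of the two units it connects.

For one output unit this is achieved by the rule of Oja (1982), whose boundedness and convergence were established by Oja & Karhunen (1985). Much is also known about nonlocal extensions to several units. For the subspace algorithm, Karhunen (1994) gives conditions for boundedness, and Yan, Helmke & Moore (1994) give a global analysis of the associated ordinary differential equation (ODE). Liu & Liu (2022) determine the stable manifolds of the ODE for Oja's stochastic gradient ascent algorithm.

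Local extensions, based on anti-hebbian lateral connections, were proposed by Földiák (1989) and Rubner & Tavan (1989). Hornik & Kuan (1990) placed them in a common framework and showed that hierarchical decorrelation makes the principal components asymptotically stable for the ODE. Their convergence theorem for the algorithms has two unverified hypotheses: the weights must remain bounded, and they must return infinitely often to a compact subset of the domain of attraction. In their section 5 they pose boundedness and the identification of this domain as open problems.

The local theory was extended by Weingessel & Hornik (2000). Local stability does not settle the matter, since in related networks the PCA equilibrium can coexist with other equilibria or with limit cycles (Leen, 1991). Kung, Diamantaras & Taur (1994) analyze the hierarchical APEX algorithm, whose lateral rule has an additional decay term. The closest recent global result we know of is due to Lipshutz & Lipshutz (2026). They prove convergence from almost every initial point for the ODE of a different, symmetric network, in which all weights decay linearly.

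Here we address the two problems of Hornik & Kuan, for input covariance matrices with distinct positive eigenvalues. For the hierarchical algorithms specified in section 2, we show that the domain of attraction has full Lebesgue measure. For bounded independent inputs and random initial weights, we show that the recurrence hypothesis can be dropped. For suitable learning rates, such as $c/(n+n_0)$ with $n_0$ large, the boundedness hypothesis can be dropped too in two cases: the hierarchical Földiák network with settled outputs and bounded initial weights, and any algorithm of the class after a local damping of its learning rates. To our knowledge, these are the first global convergence results for this class with $p\ge2$.

Section 2 defines the algorithms. Section 3 describes their ODE and the Lyapunov function on which the analysis rests. The results are stated in section 4, and their limits are discussed in section 5. The appendix contains the proofs.

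## 2 Hierarchical Local PCA Algorithms

The weights are $\theta=(A,W)$, where $A$ is a $p\times d$ matrix and $W$ is a subdiagonal (strictly lower triangular) $p\times p$ matrix. Let $\Theta$ be the linear space of such pairs. A prime denotes transposition, and "diag" and "subdiag" retain the diagonal and the subdiagonal part of a matrix. Given inputs $x_n$ and $y_0=0$, the algorithms are

$$y_n=P(W_{n-1})y_{n-1}+Q(W_{n-1})A_{n-1}x_n,\tag{1}$$

$$A_n=A_{n-1}+\Gamma_n\big(y_nx_n'-\operatorname{diag}(y_ny_n')A_{n-1}\big),\tag{2}$$

$$W_n=W_{n-1}-\Gamma_n\operatorname{subdiag}(y_ny_n').\tag{3}$$

Throughout the paper, $P$ and $Q$ are polynomials with scalar coefficients of the form

$$P(W)=W\tilde P(W),\quad Q(W)=I+W\tilde Q(W),\qquad \tilde P(0)=0,\quad \tau:=\tilde Q(0)\ge1.\tag{4}$$

The Rubner–Tavan algorithm, with Oja's rule in place of explicit normalization, has $P=O$ and $Q(W)=I+W$. The hierarchical Földiák algorithm with $k\ge2$ output cycles has $P(W)=W^k$ and $Q(W)=I+W+\dots+W^{k-1}$. If $k\ge p$, then $y_n=(I-W_{n-1})^{-1}A_{n-1}x_n$, and we say that the outputs are *settled*. All these algorithms have $\tau=1$. Multiplying the lateral learning rate by a constant $\kappa\ge1$ is also covered, because rescaling $W$ turns this into replacing $\tau$ by $\kappa\tau$.

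The *plain* algorithm, which is the one studied by Hornik & Kuan, uses $\Gamma_n=\gamma_nI$ with deterministic learning rates $\gamma_n>0$. We also consider the *damped* algorithm, with

$$\Gamma_n=\gamma_n\big(I+\gamma_n\operatorname{diag}(y_ny_n')\big)^{-1}.\tag{5}$$

Here each unit reduces its rate according to its own output, so the rule remains local. For stabilization by state dependent rates in general, see Kamal (2010).

## 3 The ODE and Its Reduction

Put $t_0=0$ and $t_n=\gamma_1+\dots+\gamma_n$. We start from the three assumptions of Hornik & Kuan.

**[A 1]** *The $x_n$ are independent, with mean zero, covariance matrix $\Sigma$, and $|x_n|\le K$.*

**[A 2]** *$\sum_n\gamma_n=\infty$ and $\sum_n\gamma_n^2<\infty$.*

**[A 3]** *The eigenvalues of $\Sigma$ satisfy $\lambda_1>\dots>\lambda_d>0$.*

Let $u_1,\dots,u_d$ be corresponding unit eigenvectors, and put $\lambda_{d+1}=0$. The ODE $\dot\theta=\bar h(\theta)$ of the algorithm is

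$$\dot A=Q(W)A\Sigma-\operatorname{diag}(R)A,\qquad \dot W=-\operatorname{subdiag}(R),\tag{6}$$

where

$$R=\sum_{l=0}^{p-1}P(W)^lQ(W)A\Sigma A'Q(W)'\big(P(W)^l\big)'.$$

By the corollary to theorem 4 of Hornik & Kuan (1990), its asymptotically stable equilibria are the $2^p$ points of

$$\Theta^*=\{([\pm u_1,\dots,\pm u_p]',O)\}.$$

We write $\mathcal D$ for the set of initial points whose solutions converge to a point of $\Theta^*$. Their theorem 1 gives $\theta_n\to\Theta^*$ with probability one, provided that, with probability one, $\{\theta_n\}$ is bounded and visits a compact subset of $\mathcal D$ infinitely often.

As in Sanger (1989), we proceed one unit at a time. Fix $i$, and let $\phi=(a,w)\in\mathbb R^d\times\mathbb R^{i-1}$ be the feedforward and lateral weights of unit $i$. Let $A^-$ and $W^-$ be the weights, and $s_n$ the outputs, of the first $i-1$ units. These evolve without reference to the other units. By (4), the output of unit $i$ is $v_n=a_{n-1}'x_n+w_{n-1}'z_n$, where

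$$z_n=\tilde Q(W^-_{n-1})A^-_{n-1}x_n+\tilde P(W^-_{n-1})s_{n-1}.\tag{7}$$

Writing $g_n$ for the $i$-th diagonal entry of $\Gamma_n$, we have $\phi_n=\phi_{n-1}+g_nH(\phi_{n-1};x_n,z_n,s_n)$, with

$$H(\phi;x,z,s)=(vx-v^2a,\;-vs),\qquad v=a'x+w'z.\tag{8}$$

Suppose that the earlier units are at their limits, $A^-=U'$ and $W^-=O$, where $U=[u_1,\dots,u_{i-1}]$. (We always choose the signs of these eigenvectors to match the limit.) Then $z=\tau U'x$ and $s=U'x$, so $H=f_{xx'}(\phi)$, where

$$f_S(\phi)=\big(Sb-(b'Sb)a,\;-U'Sb\big),\qquad b=a+\tau Uw.\tag{9}$$

Note that $f_S$ is linear in $S$. We put $f=f_\Sigma$ and call $\dot\phi=f(\phi)$ the *reduced ODE*.

Let $b_j=u_j'b$ and $\rho=b'\Sigma b$. Subscripts $i,j,k$ on $b$ and $w$ denote coordinates, and subscripts $m,n$ denote time. Put $\nu_j=(1-\tau)\lambda_j\le0$ for $j<i$, and $\nu_j=\lambda_j$ for $j\ge i$. The reduced ODE becomes

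$$\begin{aligned}\dot b_j&=(\nu_j-\rho)b_j+\tau\rho w_j,\qquad \dot w_j=-\lambda_jb_j&&(j<i),\\ \dot b_j&=(\lambda_j-\rho)b_j&&(j\ge i).\end{aligned}\tag{10}$$

The basic observation of this paper is that, wherever $b_i\ne0$,

$$\frac{d}{dt}\left(\frac\tau2|w|^2+\frac12\log\frac{\rho}{\lambda_ib_i^2}\right)=-\frac1\rho\sum_j(\lambda_i-\nu_j)\lambda_jb_j^2\le0.\tag{11}$$

This Lyapunov function is singular on the hyperplane $b_i=0$, which contains a continuum of equilibria and can contain unbounded solutions. When all units learn at once, the hyperplane is no longer invariant. Most of the work lies in controlling the trajectories which come close to it.

## 4 Results

We begin with the domain of attraction.

**Theorem 1.** *Assume (4) and [A 3]. Then every solution of (6) exists for all $t\ge0$, the set $\mathcal D$ is open, and $\Theta\setminus\mathcal D$ has Lebesgue measure zero. If $p=2$ and $\alpha_{jk}$ is the $j$-th entry of $Au_k$, then*

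$$\mathcal D=\{(A,W):\ \alpha_{11}\neq0,\ \ \lambda_1\alpha_{11}\alpha_{22}\ne\lambda_2\alpha_{12}\alpha_{21}\}.$$

For the algorithms themselves we use two further assumptions.

**[A 4]** *The initial value $\theta_0$ is independent of the inputs. Either $\theta_0$ has a density on $\Theta$, or $W_0=O$ and $A_0,x_1,\dots,x_p$ have densities.*

**[A 5]** *$\sum_n\gamma_n^2t_n^{24}<\infty$.*

Both [A 2] and [A 5] hold for $\gamma_n=c(n+n_0)^{-\alpha}$ with $25/26<\alpha\le1$. We have not tried to optimize the exponent in [A 5].

Say that step $n$ *overshoots* if $\gamma_ny_{n,i}^2>2$ for some $i$. This means that the factor $1-\gamma_ny_{n,i}^2$, by which Oja's rule multiplies the old weights, exceeds one in absolute value. Our main result is the following.

**Theorem 2.** *Assume (4) and [A 1]–[A 4].*

*(i) With probability one, the plain algorithm either converges to a point of $\Theta^*$ or is unbounded.*

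*(ii) If [A 5] also holds, then with probability one the plain algorithm either converges to a point of $\Theta^*$ or overshoots infinitely often.*

*(iii) If [A 5] also holds, the damped algorithm converges to a point of $\Theta^*$ with probability one.*

Part (i) removes the recurrence hypothesis of Hornik & Kuan. Part (ii) excludes a slow drift to infinity, so that only a numerical instability of the updates can prevent convergence. With settled outputs, this instability can be ruled out.

**Theorem 3.** *Consider the plain hierarchical Földiák algorithm with settled outputs, and assume [A 1]–[A 5]. Suppose that every row of $[A_0,W_0]$ has squared length at most $M$, and that*

$$\gamma_nK^2\big(1+M+2K^2t_{n-1}\big)^p\le1\qquad\text{for all }n\ge1.\tag{12}$$

*Then, with probability one, $\{\theta_n\}$ is bounded and converges to a point of $\Theta^*$. For every $c>0$, the rates $\gamma_n=c/(n+n_0)$ satisfy all the conditions once $n_0\ge n_0(c,K,M,p)$.*

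No projection or truncation is used here, and (12) does not involve the eigenvalue gaps. For $p=2$ the theorem also covers the Rubner–Tavan algorithm, since the two algorithms then coincide.

The bound on the weights is necessarily random in general. The example at the end of the appendix has $p=2$, inputs of length one, and arbitrarily small learning rates, yet its weights tend to infinity. Thus the deterministic boundedness property of Oja's one-unit rule, which Hornik & Kuan ask about, does not extend to hierarchical local algorithms.

For the other plain algorithms, and for all rates allowed by [A 2], theorem 1 can be combined with a standard lock-in argument (cf. Borkar, 2002).

**Theorem 4.** *Assume (4) and [A 1]–[A 3], and let $\mathcal C\subset\mathcal D$ be compact. There are $C,c>0$, independent of the learning rates, such that the plain algorithm started at any $\theta_0\in\mathcal C$ converges to a point of $\Theta^*$ with probability at least*

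$$1-C\exp\Big(-c\Big/\sum\nolimits_n\gamma_n^2\Big).$$

*In particular, for almost every $\theta_0\in\Theta$ the probability of convergence tends to one as $\sum_n\gamma_n^2\to0$.*

## 5 Remarks and Problems

For $p\ge2$, the condition $\tau\ge1$ is necessary if the results are to hold for all spectra. Indeed, if $\lambda_2<(1-\tau)\lambda_1$, the block (14) below with $j=1$ and $\bar\rho=\lambda_2$ has positive trace, so the points of $\Theta^*$ are unstable. For a fixed spectrum, local stability holds on the larger range $\tau>1-\lambda_p/\lambda_1$. The function in (11) still decreases on this range, but our treatment of the exceptional trajectories uses $\tau\ge1$. Polynomials $P$ with a linear term are not treated either.

Theorem 2 is derived from a deterministic proposition about individual input sequences. Under the first alternative of [A 4], it therefore extends to bounded dependent inputs which satisfy the hypotheses of that proposition almost surely. No excitation by noise is needed. Avoidance of unstable equilibria through random initialization has been studied for vanishing step sizes by Panageas, Piliouras & Wang (2019) and Muşat & Boumal (2026), and pathwise for stochastic recursions by Qiu, Ma, Milzarek & Zhang (2026). We follow the same idea. Since our exceptional trajectories may be unbounded, we give a direct proof by the classical method of invariant cones.

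Two questions remain open for $p\ge3$. We do not know whether the plain Rubner–Tavan algorithm with small rates $c/(n+n_0)$ can overshoot infinitely often with positive probability. Also, although theorems 2 and 3 allow $W_0=O$, theorem 1 does not show that $\mathcal D$ has full measure within the subspace $W=O$.

## Appendix: Mathematical Proofs

The letters $C$ and $c$ denote positive constants which may change from line to line. A *path* is a locally Lipschitz function of $t$, and statements about its derivative hold almost everywhere. We use the notation of section 3 for a fixed unit $i$.

**Lemma 1.** *Let $h$ be a $C^1$ vector field on a euclidean space, and let $\psi$ be a bounded path with $r=\dot\psi-h(\psi)\to0$. Let $\mathcal L$ be its set of limit points as $t\to\infty$.*

*(i) Through each point of $\mathcal L$ passes a solution of the ODE defined by $h$ which stays in $\mathcal L$ for all real times.*

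*(ii) If $\mathcal L$ meets the domain of attraction of an asymptotically stable equilibrium $\psi^*$, then $\psi\to\psi^*$.*

*(iii) If $\psi$ converges to an equilibrium $\psi^*$ at which all eigenvalues of the Jacobian have negative real parts, and $r=O(t^{-12})$, then $\psi-\psi^*=O(t^{-12})$.*

Parts (i) and (ii) are standard; see Kushner & Clark (1978, chapter 2) and Benaïm (1999, sections 5 and 6). Part (iii) holds because, in a suitable euclidean norm, $\frac d{dt}|\psi-\psi^*|\le-c|\psi-\psi^*|+|r|$ for large $t$.

**Lemma 2.** *Put $\|\phi\|^2=|a|^2+\tau|w|^2$. If $g\ge0$, $gv^2\le2$ and $\tau g|s|^2\le1$, then*

$$\|\phi+gH(\phi;x,z,s)\|^2\le\|\phi\|^2+g\big(2|x|^2+|w|^2|\tau s-z|^2\big).\tag{13}$$

**Proof.** Expand the square and substitute $\tau w's=v-a'x+w'(\tau s-z)$. The increment of $\|\phi\|^2$ is then exactly

$$g\Big[2|x|^2-(2-gv^2)|x-va|^2-(2-\tau g|s|^2)v^2-2v\,w'(\tau s-z)\Big].$$

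Now use $-v^2-2v\xi\le\xi^2$ with $\xi=w'(\tau s-z)$. ∎

Take $z=\tau s=\tau U'x$ in (13), differentiate at $g=0$, and average over $x$. This gives $\frac d{dt}\|\phi\|^2\le2\operatorname{tr}\Sigma$ along the reduced ODE. Hence its solutions exist for all $t\ge0$ and are $O(t^{1/2})$.

**Classification of trajectories.** For $e\in\{\pm u_i,\dots,\pm u_d\}$, say that a path or sequence $(a,w)$ has *type $e$* if it converges to $(e,0)$. Say that it has *type $0$* if $|b|(1+|w|)\to0$. In either case, $b\to e$ and $ab'\to ee'$.

Given a type $e$, define a linear map, acting on $\delta=(\delta a,\delta w)$, by

$$J_S\delta=\big((I-2ee')S\,\delta b-(e'Se)\,\delta a,\;-U'S\,\delta b\big),\qquad\delta b=\delta a+\tau U\delta w.$$

This is the Jacobian of $f_S$ at $(e,0)$, and it is linear in $S$. Put $J=J_\Sigma$ and $\bar\rho=e'\Sigma e$. In the coordinates of (10), $J$ is block diagonal. For $j<i$ it has the block

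$$\begin{bmatrix}\nu_j-\bar\rho&\tau\bar\rho\\-\lambda_j&0\end{bmatrix}.\tag{14}$$

The eigenvalues of (14) have nonpositive real parts, and negative real parts if $e\ne0$. For $j\ge i$ the block is the scalar $\lambda_j-\bar\rho$, except that it is $-2\lambda_j$ if $e=\pm u_j$.

**Lemma 3.** *Let $\psi=(a,w)$ be a path and $r=\dot\psi-f(\psi)$. Then $\psi$ has a type in each of the following cases:*

*(a) $\psi=O(t^{1/2})$ and $r=O(t^{-9})$;*

*(b) $\psi$ is bounded and $r\to0$.*

**Proof.** (a) We work on $t\ge1$, where equations (10) hold up to errors $O(t^{-9})$. Put

$$\eta=t^{-4},\qquad V=\frac\tau2|w|^2+\frac12\log(\rho+\eta),\qquad \Pi=\frac{\sum_j\nu_j\lambda_jb_j^2}{\rho+\eta}.$$

Since $|b|/(\rho+\eta)\le C\eta^{-1/2}$, differentiation gives

$$\dot V=\Pi-\frac{\rho^2}{\rho+\eta}-\frac{\tau\eta}{\rho+\eta}\sum_{j<i}\lambda_jb_jw_j+\frac{\dot\eta}{2(\rho+\eta)}+O(t^{-7}).$$

The second term is at most $-\rho+\eta$, the third is $O(\eta^{1/2}|w|)=O(t^{-3/2})$, and the fourth is negative. Thus

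$$\dot V\le\Pi-\rho+Ct^{-3/2}.\tag{15}$$

*Step 1: a bound on $V$.* Let $\chi=\sum_{j\ge i}\lambda_jb_j^2\le\rho$. As $\nu_j\le0$ for $j<i$,

$$\frac12\frac d{dt}\log(\chi+\eta)=\frac{\sum_{j\ge i}\lambda_j^2b_j^2-\rho\chi+\dot\eta/2}{\chi+\eta}+O(t^{-7})\ge\Pi-\rho-\frac2t-Ct^{-7}.$$

Subtracting this from (15) and integrating gives $V\le\frac12\log(\chi+\eta)+2\log t+C$. Since $\chi=O(t)$ and $V\ge\frac12\log\eta$, we obtain

$$t^{-2}\le\exp V(t)\le Ct^{5/2}.\tag{16}$$

*Step 2: the case where some $b_k$ with $k\ge i$ is not $O(t^{-3})$.* Take the least such $k$, and put

$$q=\frac{\lambda_kb_k^2}{\rho+\eta}\in[0,1],\qquad G(t)=\exp\int_1^t(\lambda_k-\rho).$$

The indices $i\le j<k$ contribute $O(t^{-2})$ to $\Pi$. All other indices $j\ne k$ have $\nu_j\le\lambda_{k+1}$. Hence $\Pi\le\lambda_kq+\lambda_{k+1}(1-q)+Ct^{-2}$. By (15), for $1\le t\le\bar t$,

$$V(\bar t)-V(t)+(\lambda_k-\lambda_{k+1})\int_t^{\bar t}(1-q)\le\log\frac{G(\bar t)}{G(t)}+C.\tag{17}$$

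Together with (16), this gives $G(t)/G(\bar t)\le C\bar t^{\,9/2}$.

By (10), $\left|\frac d{dt}(b_k/G)\right|\le Ct^{-9}/G\le Ct^{-9/2}$, so $b_k/G$ has a finite limit $L$. If $L$ were zero, we would have

$$|b_k(t)|\le C\int_t^\infty\bar t^{\,-9}\,\frac{G(t)}{G(\bar t)}\,d\bar t=O(t^{-7/2}),$$

contrary to the choice of $k$. So $L\ne0$, and $\log G\le\log|b_k|+C$ for large $t$. Since

$$V-\log|b_k|=\frac\tau2|w|^2+\frac12\log\frac{\lambda_k}{q},$$

inequality (17), taken from time $1$, shows that $w$ is bounded, that $q\ge c$ for large $t$, and that $\int_1^\infty(1-q)<\infty$.

Now $\lambda_kb_k^2\le\rho\le\lambda_kb_k^2/q$, so $cG^2\le\rho\le CG^2$ for large $t$. The equation $\dot G=(\lambda_k-\rho)G$ therefore keeps $G$, and eventually $|b_k|$, bounded and bounded away from zero. It follows that $\psi$ and $\dot\psi$ are bounded.

For $j\ne k$, the function $\lambda_jb_j^2\le(\rho+\eta)(1-q)$ is integrable and uniformly continuous, so $b_j\to0$. Then $\dot b_k=\lambda_k(1-b_k^2)b_k+o(1)$, whence $b_k\to1$ or $b_k\to-1$. Finally, for $j<i$ we have $\dot w_j=o(1)$ and $\dot b_j=\tau\lambda_kw_j+o(1)$. Integrating the last equation over $[t,t+1]$ gives $w_j\to0$. Thus $\psi$ has type $\pm u_k$.

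*Step 3: the case where $b_k=O(t^{-3})$ for all $k\ge i$.* Here $\Pi\le Ct^{-2}$, and (15) yields

$$\rho\exp(\tau|w|^2)\le C\exp\Big(-2\int_1^t\rho\Big).\tag{18}$$

If $\int_1^\infty\rho=\infty$, this gives $\rho\to0$. Otherwise $\rho$ is integrable. It is also uniformly continuous, because (18) bounds $b$ and $\rho|w|$, and hence $\dot b$. So again $\rho\to0$. Moreover, (18) bounds $\rho^{1/2}|w|^2$, so $\rho|w|^2\to0$. Thus $\psi$ has type $0$, and (a) is proved.

(b) Suppose first that $b_k\not\to0$ for some $k\ge i$, and take the least such $k$. The subspace $X=\{b_j=0\text{ for }i\le j<k\}$ is invariant under the reduced ODE. By the description of $J$, the points $(\pm u_k,0)$ are asymptotically stable within $X$.

Every exact solution in $X$ with $b_k\ne0$ converges to one of these two points. Indeed, it has a type by (a), and any other type possible in $X$ has $\bar\rho<\lambda_k$, which would make $b_k$ grow exponentially. The projection of $\psi$ onto $X$ differs from $\psi$ by $o(1)$, solves the reduced ODE up to $o(1)$, and has a limit point with $b_k\ne0$. By lemma 1(ii), $\psi$ has type $\pm u_k$.

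If $b_k\to0$ for all $k\ge i$, these coordinates vanish on the compact limit set $\mathcal L$. Along solutions in $\mathcal L$, the function $\Psi=\rho\exp(\tau|w|^2)$ satisfies $\dot\Psi\le-2\rho\Psi$, by (10). At a point where $\Psi$ attains its maximum over $\mathcal L$, lemma 1(i) gives $\dot\Psi=0$. The maximum is therefore zero. Hence $b\to0$, and $\psi$ has type $0$. ∎

**Comparison of two trajectories.** Fix a type $e$. For $\phi$ and $(x,z,s)$ with $|x|\le K$, put

$$\epsilon=|z-\tau U'x|+|s-U'x|,\qquad \omega=\epsilon+|v-e'x|+|va-ee'x|.$$

Since $|v-b'x|\le\epsilon|w|$, we have

$$\omega\le C\big(|b-e|+|ab'-ee'|+\epsilon(1+|\phi|)^2\big).\tag{19}$$

Let $\hat\phi$ be a second weight vector, with the same $(x,z,s)$, and put $\delta=\phi-\hat\phi$. Then $v-\hat v=x'\delta a+z'\delta w$, and

$$H(\phi)-H(\hat\phi)=\big((v-\hat v)(x-va-\hat v\hat a)-v\hat v\,\delta a,\;-(v-\hat v)s\big).$$

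Consequently, whenever $\omega,\hat\omega\le1$,

$$|H(\phi)-H(\hat\phi)-J_{xx'}\delta|\le C(\omega+\hat\omega)|\delta|.\tag{20}$$

The constant does not depend on the size of $\phi$ or $\hat\phi$.

Now let $e\ne\pm u_i$. The eigenvalue $\lambda_i-\bar\rho$ of $J$, which belongs to the coordinate $b_i$, is positive and exceeds the real parts of all other eigenvalues. Choose $\beta\in(0,\lambda_i-\bar\rho)$ larger than these real parts. By Lyapunov's theorem, there is a positive definite quadratic form $F_0$ in the remaining coordinates whose derivative along $J-\beta I$ is negative definite. The form $F(\delta)=(\delta b_i)^2-F_0(\delta)$ then satisfies

$$\nabla F(\delta)'J\delta\ge2\beta F(\delta)+c|\delta|^2.\tag{21}$$

Call a set *flat* if $F(\delta)\le0$ for every difference $\delta$ of two of its points. On a flat set, $b_i$ is a Lipschitz function of the remaining coordinates. Flat sets therefore have Lebesgue measure zero.

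**Proof of theorem 1.** Take independent, bounded, centered vectors $\xi_0,\dots,\xi_{p-1}$ with covariance matrix $\Sigma$. Put $x=\xi_0$ and $y=\sum_lP(W)^lQ(W)A\xi_l$. Then $\mathbf Eyx'=Q(W)A\Sigma$ and $\mathbf Eyy'=R$. Moreover, $y=P(W)\check y+Q(W)Ax$ with $\check y=\sum_{l\ge1}P(W)^{l-1}Q(W)A\xi_l$.

Thus the part of (6) belonging to unit $i$ is $\dot\phi=\mathbf EH(\phi;x,z,s)$. Here $s$ consists of the first $i-1$ entries of $y$, and $z$ is formed from $\check y$ as in (7). Both are linear in the $\xi_l$, with coefficients polynomial in $(A^-,W^-)$. Differentiating (13) at $g=0$ gives

$$\frac d{dt}\|\phi\|^2\le2\operatorname{tr}\Sigma+|w|^2\,\mathbf E|\tau s-z|^2.\tag{22}$$

Global existence follows by Gronwall's inequality and induction on $i$. The set $\mathcal D$ is open because the points of $\Theta^*$ are asymptotically stable.

We show by induction on $i$ that, for almost every initial value, each unit $j\le i$ converges to $(\pm u_j,0)$ with error $O(t^{-12})$. Fix initial values of the first $i-1$ units for which they do so. Then $\epsilon=O(t^{-12})$, uniformly in the $\xi_l$. By (22), $\phi=O(t^{1/2})$ for every $\phi(0)$. Therefore

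$$\dot\phi-f(\phi)=O\big(t^{-12}(1+|\phi|)^3\big)=O(t^{-9}),$$

and $\phi$ has a type by lemma 3(a). If the type is $\pm u_i$, then $\phi$ is bounded, and lemma 1(iii) gives the required rate.

Fix a type $e\ne\pm u_i$. By (19), $\omega\to0$ uniformly in the $\xi_l$ along every solution of this type. For a small $\varepsilon>0$ and an integer $m$, let $\mathcal B_m$ be the set of $\phi(0)$ for which $\omega\le\varepsilon$ almost surely at all times $t\ge m$. These sets cover all initial values of type $e$.

Let $\delta(t)$ be the difference of two solutions starting in $\mathcal B_m$. By (20), $|\dot\delta-J\delta|\le C\varepsilon|\delta|$ for $t\ge m$. For $\varepsilon$ small enough, (21) then gives $\frac d{dt}F(\delta)\ge2\beta F(\delta)$. Since $\delta=O(t^{1/2})$, this forces $F(\delta(m))\le0$. So the local diffeomorphism $\phi(0)\mapsto\phi(m)$ maps $\mathcal B_m$ onto a flat set, and $\mathcal B_m$ is a null set. A countable union over $m$ and $e$, followed by Fubini's theorem, completes the induction.

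Finally, let $p=2$ and $D=\lambda_1\alpha_{11}\alpha_{22}-\lambda_2\alpha_{12}\alpha_{21}$. From

$$\dot\alpha_{1k}=(\lambda_k-R_{11})\alpha_{1k},\qquad\dot\alpha_{2k}=(\lambda_k-R_{22})\alpha_{2k}+\tau w\lambda_k\alpha_{1k}$$

we obtain $\dot D=(\lambda_1+\lambda_2-R_{11}-R_{22})D$. The closed sets $\{\alpha_{11}=0\}$ and $\{D=0\}$ are thus invariant, and they do not meet $\Theta^*$. Hence they do not meet $\mathcal D$.

Conversely, start outside both sets. The first unit has a type, which must be $\pm u_1$, since otherwise $\alpha_{11}$ would grow exponentially. The second unit then has a type $e$, and $R_{22}\to e'\Sigma e$. If $e\ne\pm u_2$, then $D$ grows exponentially, contradicting $\phi=O(t^{1/2})$. ∎

**Individual input sequences.** We use the following fact repeatedly. If a real analytic map between euclidean spaces has a surjective derivative at one point, then preimages of null sets are null. Indeed, its critical points lie in the zero set of a nonzero analytic function, and near every other point it is a projection in suitable coordinates.

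**Proposition.** *Assume (4) and [A 3]. Let $\gamma_n\to0$ and $t_n\to\infty$. Let $\{x_n\}$ be a deterministic sequence with $|x_n|\le K$ for which the series*

$$T_n=\sum_{m>n}\gamma_m(x_mx_m'-\Sigma)$$

*converge. For $y_0=0$, and also for almost every $y_0\in\mathbb R^p$, the following statements hold for almost every $\theta_0$, for both the plain and the damped algorithm.*

*(a) If $\gamma_n+|T_n|=O(t_n^{-12})$, and every unit has $g_nv_n^2\le2$ for all large $n$, then $\theta_n$ converges to a point of $\Theta^*$.*

*(b) If $\{\theta_n\}$ is bounded, then it converges to a point of $\Theta^*$.*

**Proof.** *Step 1: the induction.* The map $(\theta_0,y_0)\mapsto\theta_n$ is analytic. At $(0,0)$, its derivative with respect to $\theta_0$ is the invertible map

$$(\delta A,\delta W)\mapsto\big(\delta A\,(I+\gamma_1x_1x_1')\cdots(I+\gamma_nx_nx_n'),\ \delta W\big).$$

So for $y_0=0$, and for almost every $y_0$, none of the Jacobian determinants $\det(\partial\theta_n/\partial\theta_0)$ vanishes identically in $\theta_0$. Fix such a $y_0$. The Jacobians are block triangular, with one block for each unit. Hence, for almost every initial value of the first $i-1$ units, all the maps $\phi_0\mapsto\phi_n$ pull null sets back to null sets.

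Fix such an initial value, and suppose that $(A_n^-,W_n^-)\to(U',O)$, with error $O(t_n^{-12})$ in case (a). We show that, for almost every $\phi_0$, if unit $i$ satisfies the hypothesis of (a) or (b), then it converges to $(\pm u_i,0)$, again with error $O(t_n^{-12})$ in case (a). All sets involved are Borel sets, so induction on $i$ and Fubini's theorem then prove the proposition.

*Step 2: existence of a type.* A product of $p$ subdiagonal matrices vanishes. Iterating (1) therefore shows that $\{s_n\}$ is bounded. By (1), (4) and (7), the value $\epsilon_n$ of $\epsilon$ at step $n$ satisfies

$$\epsilon_n\le C\big(|A_{n-1}^--U'|+|W_{n-1}^-|\big).$$

Put $\Delta_n=\epsilon_n+\gamma_n+|T_n|$. Then $\Delta_n\to0$, and $\Delta_n=O(t_n^{-12})$ in case (a).

In case (a), lemma 2 applies for all large $n$ and gives

$$\|\phi_n\|^2\le(1+C\gamma_n\epsilon_n^2)\|\phi_{n-1}\|^2+2K^2\gamma_n.$$

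As $\sum_n\gamma_n\epsilon_n^2<\infty$, it follows that $\phi_n=O(t_n^{1/2})$. Thus $\phi_n=O(\ell_n)$, where $\ell_n=t_n^{1/2}$ in case (a) and $\ell_n=1$ in case (b).

Since $0\le\gamma_n-g_n\le\gamma_n^2v_n^2$, we have $\phi_n-\phi_{n-1}=O(\gamma_n\ell_n^3)$ and

$$\phi_n-\phi_{n-1}=\gamma_nf_{x_nx_n'}(\phi_{n-1})+O(\gamma_n\Delta_n\ell_n^5).$$

Let $\psi$ be the piecewise linear path with $\psi(t_n)=\phi_n+f_{T_n}(\phi_n)$. We have $T_{n-1}=T_n+\gamma_n(x_nx_n'-\Sigma)$ and $f_{T_n}(\phi_n)-f_{T_n}(\phi_{n-1})=O(\gamma_n|T_n|\ell_n^5)$. By linearity of $f_S$ in $S$,

$$\psi(t_n)-\psi(t_{n-1})=\gamma_n\big[f(\phi_{n-1})+O(\Delta_n\ell_n^5)\big].$$

On $[t_{n-1},t_n]$ we therefore have

$$\psi-\phi_{n-1}=O(\Delta_n\ell_n^3),\qquad\dot\psi-f(\psi)=O(\Delta_n\ell_n^5).\tag{23}$$

In case (a) these errors are $O(t^{-21/2})$ and $O(t^{-19/2})$. In case (b) they tend to zero. By lemma 3, $\psi$ has a type, and by (23), $\{\phi_n\}$ has the same type. If the type is $\pm u_i$, we may take $\ell_n=1$ in (23), and lemma 1(iii) gives the rate required in case (a).

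*Step 3: the other types.* Fix $e\ne\pm u_i$, and let $\omega_n$ be the value of $\omega$ at $(\phi_{n-1};x_n,z_n,s_n)$. For small $\varepsilon>0$, let $\mathcal B_m$ be the set of $\phi_0$ such that $\phi_n=O(t_n^{1/2})$ and $\omega_n+\Delta_n\le\varepsilon$ for all $n\ge m$. By (19), these sets cover the initial values of all sequences of type $e$ arising in step 2.

Let $\delta_n$ be the difference of two sequences starting in $\mathcal B_m$. For $n>m$ we claim that

$$\delta_n=(I+\gamma_nJ_{x_nx_n'})\delta_{n-1}+O(\varepsilon\gamma_n|\delta_{n-1}|),\tag{24}$$

with a constant independent of $m$, $\varepsilon$ and the two sequences. For the plain algorithm this is (20). For the damped algorithm, note that $\omega_n,\hat\omega_n\le1$ bounds $v_n$, $\hat v_n$ and $H(\hat\phi_{n-1})$. Hence $g_n=\gamma_n+O(\gamma_n^2)$ and $g_n-\hat g_n=O(\gamma_n^2|\delta_{n-1}|)$, and (24) follows again.

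For small $\varepsilon$, the maps $I+J_{T_n}$, $n\ge m$, have uniformly bounded inverses. Put $\tilde\delta_n=(I+J_{T_n})\delta_n$. As $J_{T_n}+\gamma_nJ_{x_nx_n'}=J_{T_{n-1}}+\gamma_nJ$, equation (24) gives

$$\tilde\delta_n=(I+\gamma_nJ)\tilde\delta_{n-1}+O(\varepsilon\gamma_n|\tilde\delta_{n-1}|).$$

By (21), if $\varepsilon$ is small enough, then $F(\tilde\delta_n)\ge(1+2\beta\gamma_n)F(\tilde\delta_{n-1})$ for $n>m$. A positive value of $F(\tilde\delta_m)$ would thus lead to exponential growth in $t_n$, contradicting $\delta_n=O(t_n^{1/2})$. So the image of $\mathcal B_m$ under $\phi_0\mapsto(I+J_{T_m})\phi_m$ is flat. By step 1, $\mathcal B_m$ is a null set. ∎

**Proof of theorem 2.** By [A 1] and [A 2], the series $T_n$ converge with probability one. Under [A 5], we have $\gamma_n=o(t_n^{-12})$, and the series $\sum_n\gamma_nt_n^{12}(x_nx_n'-\Sigma)$ converges with probability one. Summation by parts then gives $T_n=o(t_n^{-12})$.

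Suppose that $\theta_0$ has a density. By Fubini's theorem, assertion (i) follows from part (b) of the proposition, and (ii) follows from part (a). So does (iii), because the damped algorithm always has $g_nv_n^2<1$.

Under the second alternative of [A 4], it suffices to show that $(\theta_p,y_p)$ has a density. This pair is independent of the later inputs, so the proposition can then be applied from time $p$ on. It is enough to find one point at which the analytic map $(A_0,x_1,\dots,x_p)\mapsto(A_p,W_p,y_p)$ has a surjective derivative.

Put $x_n=\varepsilon\xi_n$ and $\zeta_n=A_0\xi_n$. For $n\le p$, induction gives $\theta_n=(A_0,O)+O(\varepsilon^2)$ and $y_n=\varepsilon\zeta_n+O(\varepsilon^3)$. Hence $(A_p,\varepsilon^{-2}W_p,\varepsilon^{-1}y_p)$ extends analytically to $\varepsilon=0$, where it equals

$$\Big(A_0,\ -\sum_{n=1}^p\gamma_n\operatorname{subdiag}(\zeta_n\zeta_n'),\ \zeta_p\Big).$$

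Take $A_0$ of full rank, so that $A_0$ and the $\zeta_n$ can be varied independently. Let $\zeta_n$ be the $n$-th Cartesian unit vector. For $j>n$, varying the $j$-th entry of $\zeta_n$ changes only the $(j,n)$ entry of the middle component, at rate $-\gamma_n$. Varying $\zeta_p$ and $A_0$ supplies the other two components. The derivative is thus surjective at $\varepsilon=0$, and hence for small $\varepsilon\ne0$. ∎

**Proof of theorem 3.** With settled outputs, $\tau=1$ and $z_n=s_n$. Put $M_n=M+2K^2t_n$, and suppose that every unit has $\|\phi_{n-1}\|^2\le M_{n-1}$, which is true for $n=1$. By the Cauchy–Schwarz inequality,

$$y_{n,i}^2\le M_{n-1}\Big(|x_n|^2+\sum_{j<i}y_{n,j}^2\Big).$$

Applying this for $i=1,\dots,p$ and using (12), we get

$$|x_n|^2+|y_n|^2\le K^2(1+M_{n-1})^p\le1/\gamma_n.$$

So step $n$ does not overshoot, and lemma 2 gives $\|\phi_n\|^2\le M_n$ for every unit. By induction no step overshoots, and theorem 2(ii) applies.

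For $\gamma_n=c/(n+n_0)$ we have $t_{n-1}\le c\log((n+n_0)/n_0)$. The left side of (12) is then at most

$$\frac{cK^2}{n_0}\,\sup_{\xi\ge1}\frac{(1+M+2cK^2\log\xi)^p}{\xi},$$

which is at most one for large $n_0$. ∎

**Proof of theorem 4.** Put $\bar\gamma=(\sum_n\gamma_n^2)^{1/2}$. By increasing $C$, we may assume that $\bar\gamma$ is small. Enlarge $\mathcal C$ within $\mathcal D$ so that it contains the closed $2\varepsilon$-neighborhood of $\Theta^*$, for some $\varepsilon\in(0,1)$. Attraction is uniform on compact subsets of $\mathcal D$. So there are $B$ and $t^*$ such that all solutions of (6) starting in $\mathcal C$ satisfy $|\theta(t)|\le B-1$, and are within $\varepsilon$ of $\Theta^*$ for $t\ge t^*$.

Let $N$ be the first $n$ with $|\theta_n|>B$. Define $\xi_n$ and $Z$ by

$$\theta_n-\theta_{n-1}=\gamma_n\big(\bar h(\theta_{n-1})+\xi_n\big),\qquad Z=\sup_{n\le N}\Big|\sum_{m\le n}\gamma_m\xi_m\Big|.$$

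For $n\ge p$, iterating (1) expresses $\xi_n$ as a fixed polynomial in $\theta_{n-p},\dots,\theta_{n-1}$ and $x_{n-p+1},\dots,x_n$. In particular, $|\xi_n|\le C$ for all $n\le N$, the first $p$ indices included.

For $n\ge p$, let $\xi_n^0$ be the value of this polynomial with all weights replaced by $\theta_{n-p}$, multiplied by the indicator of $\{N>n-p\}$. Then $\xi_n^0$ is bounded and has conditional mean zero given $x_1,\dots,x_{n-p}$. Moreover,

$$|\xi_n-\xi_n^0|\le C(\gamma_{n-p+1}+\dots+\gamma_n)\qquad(p\le n\le N).$$

Splitting the indices modulo $p$ writes $\sum\gamma_n\xi_n^0$ as a sum of $p$ martingales with increments bounded by $C\gamma_n$. The remaining terms of $\sum_{n\le N}\gamma_n\xi_n$ have absolute sum at most $C\bar\gamma$. Hence $\sum_n\gamma_n\xi_n$ converges almost surely on $\{N=\infty\}$. For each fixed $\varepsilon_1>0$, the maximal Azuma–Hoeffding inequality gives

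$$\mathbf P\{Z>\varepsilon_1\}\le C\exp(-c/\bar\gamma^2).$$

Suppose that $\theta_m\in\mathcal C$, $m\le n\le N$ and $t_n-t_m\le t^*+1$. By Gronwall's inequality, $\theta_n$ is within $C(Z+\bar\gamma)$ of the solution of (6) started at $\theta_m$, taken at time $t_n-t_m$. For small $\varepsilon_1$ and $\bar\gamma$, this distance is at most $\varepsilon$ on the event $\{Z\le\varepsilon_1\}$. On this event, induction over consecutive time intervals of length between $t^*$ and $t^*+1$ shows that $N=\infty$ and that $\theta_n\in\mathcal C$ infinitely often.

Lemma 1(ii), applied to the linear interpolation of $\theta_n+\sum_{m>n}\gamma_m\xi_m$ at the times $t_n$, now gives convergence to a point of $\Theta^*$. The last assertion follows from theorem 1. ∎

**Example.** Let $p=2$ and $\tau=1$, and consider the plain algorithm with any rates $0<\gamma_n<1$ such that $\sum_n\gamma_n=\infty$. Let $x_n=u$ for all $n$, where $|u|=1$. Start from $W_0=O$, with the first row of $A_0$ equal to $u'$. This row never changes. Let $\alpha_n$ be the component of the second row along $u$, with $0<\alpha_0\le1$, and put $\beta_n=\alpha_n+w_n$. Omitting the subscript $n-1$ on the right, we have

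$$\alpha_n=\alpha+\gamma_n\beta(1-\alpha\beta),\qquad w_n=w-\gamma_n\beta,\qquad\beta_n=\beta(1-\gamma_n\alpha\beta).$$

The inequalities $0<\beta_n\le1$ and $0<\alpha_n\beta_n\le1$ persist, because

$$\alpha_n\beta_n\le\alpha_n\beta=\alpha\beta+\gamma_n\beta^2(1-\alpha\beta)\le1.$$

In particular, $w_n$ decreases. If it were bounded, then $\sum_n\gamma_n\beta_{n-1}$ would be finite and $\alpha_n=\beta_n-w_n$ would be bounded. The product formula for $\beta_n$ would then give $\inf_n\beta_n>0$, contradicting $\sum_n\gamma_n=\infty$. Thus $w_n\to-\infty$.

By continuity, if the inputs are independent and $u$ lies in the support of each of them, the weights started at this point exceed any given bound with positive probability. The ODE (6) has unbounded solutions as well: take both rows of $A$ parallel to $u_1'$, and apply the same argument to $\dot w=-\lambda_1\beta$, $\dot\beta=-\lambda_1\alpha\beta^2$.

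## References

Benaïm, M. (1999). Dynamics of stochastic approximation algorithms. In *Séminaire de Probabilités XXXIII*, Lecture Notes in Mathematics 1709 (pp. 1–68). Springer.

Borkar, V. S. (2002). On the lock-in probability of stochastic approximation. *Combinatorics, Probability and Computing*, **11**, 11–20.

Földiák, P. (1989). Adaptive network for optimal linear feature extraction. In *Proceedings of the International Joint Conference on Neural Networks* (pp. I: 401–405).

Hornik, K., & Kuan, C.-M. (1990). *Convergence analysis of local feature extraction algorithms*. BEBR Faculty Working Paper 90-1717, University of Illinois. Journal version in *Neural Networks*, **5** (1992), 229–240. Theorem and section numbers refer to the working paper.

Kamal, S. (2010). *Stabilization of stochastic approximation by step size adaptation*. arXiv:1007.4689.

Karhunen, J. (1994). Stability of Oja's PCA subspace rule. *Neural Computation*, **6**, 739–747.

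Kung, S. Y., Diamantaras, K. I., & Taur, J. S. (1994). Adaptive principal component extraction (APEX) and applications. *IEEE Transactions on Signal Processing*, **42**, 1202–1217.

Kushner, H. J., & Clark, D. S. (1978). *Stochastic approximation methods for constrained and unconstrained systems*. New York: Springer.

Leen, T. K. (1991). Dynamics of learning in recurrent feature-discovery networks. In *Advances in Neural Information Processing Systems 3* (pp. 70–76).

Lipshutz, D., & Lipshutz, R. J. (2026). *Global stability of a Hebbian/anti-Hebbian network for principal subspace learning*. arXiv:2601.13170.

Liu, J.-G., & Liu, Z. (2022). *Convergence of Oja's online principal component flow*. arXiv:2202.11308.

Muşat, A.-A., & Boumal, N. (2026). *A non-autonomous center-stable set theorem for saddle avoidance in optimization*. arXiv:2603.02782.

Oja, E. (1982). A simplified neuron model as a principal component analyzer. *Journal of Mathematical Biology*, **15**, 267–273.

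Oja, E., & Karhunen, J. (1985). On stochastic approximation of the eigenvectors and eigenvalues of the expectation of a random matrix. *Journal of Mathematical Analysis and Applications*, **106**, 69–84.

Panageas, I., Piliouras, G., & Wang, X. (2019). *First-order methods almost always avoid saddle points: the case of vanishing step-sizes*. arXiv:1906.07772.

Qiu, J., Ma, B., Milzarek, A., & Zhang, J. (2026). *Stochastic saddle avoidance beyond unit excitation and smoothness: a pathwise Lyapunov–Perron framework*. arXiv:2608.03001.

Rubner, J., & Tavan, P. (1989). A self-organizing network for principal-component analysis. *Europhysics Letters*, **10**, 693–698.

Sanger, T. D. (1989). Optimal unsupervised learning in a single-layer linear feedforward neural network. *Neural Networks*, **2**, 459–473.

Weingessel, A., & Hornik, K. (2000). Local PCA algorithms. *IEEE Transactions on Neural Networks*, **11**, 1242–1250.

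Yan, W.-Y., Helmke, U., & Moore, J. B. (1994). Global analysis of Oja's flow for neural networks. *IEEE Transactions on Neural Networks*, **5**, 674–683.
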